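\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.05in]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{exam}{Example}

\title{\Large\bf Expected order statistics with prescribed ranks\\
and prescribed support}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $S\subseteq\R$ be closed and let $1\le r_1<\cdots<r_d\le n$. The
vectors $(\E X_{r_1:n},\ldots,\E X_{r_d:n})$ that arise from i.i.d.\
integrable $S$-valued samples are characterized, boundary included, by
$d$ successive tests. Each test compares one coordinate with its value
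under at most two atomic laws, determined by the preceding coordinates.
Okolewski and Papadatos treated $S=\R$ with all $n$ ranks; the present
result also covers non-convex cases, such as integer-valued samples. Their
question on odd $n$ is settled: the matrix dichotomy valid for $n=5$ fails
for every odd $n\ge7$, while a corrected form holds for every odd $d\ge3$
if $S$ is unbounded in both directions. The method also characterizes the
expected order statistics of log-concave laws.
\end{abstract}

\section{Introduction}

Fix a sample size $n$, ranks $1\le r_1<\cdots<r_d\le n$, and a closed set
$S\subseteq\R$ with at least two points. For which
$\beta=(\beta_1,\ldots,\beta_d)$ can one find an integrable random
variable $X$, with values in $S$, whose i.i.d.\ copies $X_1,\ldots,X_n$
have order statistics satisfying
\[
\E X_{r_j:n}=\beta_j,\qquad 1\le j\le d\,?
\]
We call such a vector \emph{representable}, and say that the law of $X$
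\emph{represents} it.

For infinite sequences and arrays, see Kadane (1971, 1974), Huang (1998)
and Papadatos (2017). For fixed $n$, with $S=\R$ and $d=n$, Mallows (1973)
related the data to power moments, and Okolewski and Papadatos (2022,
Theorem 3) proved, for $n\ge4$, that a strictly increasing $\beta$ is
representable exactly when two Hankel matrices, depending on a parameter
$\varepsilon$, are positive semi-definite for some
$\varepsilon\in(0,1/2)$. They removed $\varepsilon$ for $n=4,5$, and asked
whether the pattern found for $n=5$ persists for larger odd $n$.

That approach turns the question into a linear moment problem, with a
convex solution set. When $S$ has gaps, convexity is lost. For $S=\Z$ and
$d\ge2$, the vectors $(0,\ldots,0)$ and $(1,\ldots,1)$ are representable,
but their midpoint is not. Theorem \ref{th.main} solves the problem for
every $S$ and every choice of ranks, by a topological argument. It gives
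the exact range of $\beta_k$ in terms of $\beta_1,\ldots,\beta_{k-1}$ and
says which endpoints are attained. In general the endpoints are defined by
interpolation problems, shown to have unique solutions, rather than by
closed formulae. Corollary \ref{cor.odd} and Remark \ref{rem.question}
answer the question on odd $n$, and Theorem \ref{th.lc} replaces the
support constraint by log-concavity.

Several earlier results are close to ours. When $S$ is an interval, the
problem is convex and within reach of the Markov--Krein theory (Karlin and
Studden, 1966), from which we take principal representations and the
counting of sign changes. Supports made of adjacent pairs, and recursive
tests that separate interior from boundary vectors, are known from the
linear problem of power moments on the integers; see Infusino, Kuna,
Lebowitz and Speer (2017) and Infusino and Onnis (2026). If $S$ is finite
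and $d=n$, the data amount to weighted power sums of the values of the
distribution function. In that case Theorem \ref{th.compact} is a version,
with variables confined to $[0,1]$, of results of Arnold (1986), Givental
(1987) and Kostov (1989) on the Vandermonde map; see also Ursell (1959)
and Acevedo, Blekherman, Debus and Riener (2023). The model for Theorem
\ref{th.lc} is the description of the power moments of symmetric
log-concave functions by Eskenazis, Nayar and Tkocz (2018).

\section{A characterization for compact supports}

All laws are assumed to have a finite mean. The left-continuous quantile
function of a law $F$ is denoted by $Q_F$; if $F$ is a law on $S$, then
$Q_F$ takes its values in $S$. Put
\[
w_j(u)=n\binom{n-1}{r_j-1}u^{r_j-1}(1-u)^{n-r_j},\qquad
W_j(t)=\int_0^t w_j(u)\,du,
\]
so that
\[
b_j(F):=\E X_{r_j:n}=\int_0^1Q_F(u)w_j(u)\,du,\qquad b=(b_1,\ldots,b_d).
\]
For laws on a fixed compact set, weak convergence implies $L^1$
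convergence of the quantile functions, so $b$ is continuous there. Signs
$\sigma\in\{+,-\}$ are identified with $\pm1$. Every statement below can
be applied to any subfamily of the ranks. Compactness of $S$ is not
assumed until Theorem \ref{th.compact}.

\begin{defi}\label{def.classes}
A \emph{cell} of $S$ is a set $\{x,y\}\subseteq S$ with $x\le y$ and
$S\cap(x,y)=\emptyset$; in particular, each point of $S$ forms a cell. For
$k\ge1$, the class $\cP_k^\sigma(S)$ consists of the laws concentrated on
a set of the following form:
\[
\begin{array}{ll}
\cP_{2m}^+: & m\text{ cells},\\
\cP_{2m+1}^+: & m\text{ cells together with }\min S,\\
\cP_{2m+1}^-: & m\text{ cells together with }\max S,\\
\cP_{2m+2}^-: & m\text{ cells together with }\min S\text{ and }\max S.
\end{array}
\]
Cells may overlap or coincide. The pair $(k,\sigma)$ is \emph{admissible}
if the endpoints named in its line exist. Otherwise the class is empty.
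\end{defi}

Thus $\max S$ is named when $\sigma=-1$, and $\min S$ when
$\sigma(-1)^k=-1$. A member of $\cP_k^\sigma(S)$ has at most $k$ atoms.

We begin with necessary conditions. An \emph{alternation} of length $k$ of
a function $h$ is a sequence $u_1<\cdots<u_k$ at which $h$ takes nonzero
values of alternating signs. It \emph{ends with} the sign of $h(u_k)$. The
next lemma is a form of the classical sign-change argument, and is proved
in the appendix.

\begin{lem}\label{lem.sign}
Let $h\not\equiv0$ be left-continuous and integrable on $(0,1)$, with no
alternation of length $k$ ending with $-\sigma$. Suppose that
$\int_0^1hw_j=0$ for all $j$ in a set $J$ of $k-1$ indices. Then $h$ has
an alternation of length $k$ ending with $\sigma$, and
\[
\sigma(-1)^{\#\{j\in J:\,j>i\}}\int_0^1hw_i>0,\qquad i\notin J.
\]
\end{lem}

\begin{prop}\label{prop.nec}
Let $G\in\cP_k^\sigma(S)$, and let $F\ne G$ be a law on $S$ such that
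$b_j(F)=b_j(G)$ for all $j$ in a set $J$ of $k-1$ indices. Then
$F\notin\cP_k^\sigma(S)$, and
\begin{equation}\label{eq.nec}
\sigma(-1)^{\#\{j\in J:\,j>i\}}\bigl(b_i(F)-b_i(G)\bigr)>0,\qquad
i\notin J.
\end{equation}
\end{prop}

\begin{proof}
Suppose that $h=Q_F-Q_G$ has an alternation of length $k$ ending with
$-\sigma$. With $m$ as in Definition \ref{def.classes}, its signs consist
of $m$ pairs $(+,-)$, preceded by a minus if $\min S$ is named and
followed by a plus if $\max S$ is named. If $u_l<v_l$ is the $l$-th pair,
then
\[
Q_G(u_l)<Q_F(u_l)\le Q_F(v_l)<Q_G(v_l).
\]
Hence the $m+1$ atoms $Q_G(u_1),Q_G(v_1),\ldots,Q_G(v_m)$ of $G$ are
strictly separated by the points $Q_F(u_l)\in S$, and no two of them lie
in one cell. (If $m=0$, take the value of $Q_G$ at any point of the
alternation.) If $\min S$ is named and $u$ is the first point of the
alternation, these atoms are at least $Q_G(u)>Q_F(u)\ge\min S$. Likewise
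they are smaller than $\max S$ if that is named. This contradicts
$G\in\cP_k^\sigma(S)$.

Lemma \ref{lem.sign} now gives (\ref{eq.nec}). It also shows that
$Q_G-Q_F$ has an alternation of length $k$ ending with $-\sigma$. By the
first paragraph, with $F$ and $G$ interchanged,
$F\notin\cP_k^\sigma(S)$.
\end{proof}

For sufficiency we place the classes $\cP_k^\pm$ on the faces of a cube.
The construction is given in the appendix.

\begin{lem}\label{lem.cube}
Let $K\subset\R$ be compact, with at least two points. For each $q\ge0$
and each $\sigma$ there is a weakly continuous map
$\Gamma:[0,1]^q\to\cP_{q+1}^\sigma(K)$ such that, for $1\le k\le q$,
\[
\Gamma(p)\in\cP_k^+(K)\ \text{ if }p_k=0,\qquad
\Gamma(p)\in\cP_k^-(K)\ \text{ if }p_k=1.
\]
\end{lem}

We also need the Poincar\'e--Miranda theorem (see Kulpa, 1997): a
continuous map $g:[0,1]^q\to\R^q$ has a zero if, for every $k$, $g_k\le0$
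on the face $p_k=0$ and $g_k\ge0$ on the face $p_k=1$. It has the
following triangular form.

\begin{lem}\label{lem.pm}
Let $f:[0,1]^q\to\R^q$ be continuous, and suppose that for every $k$
\begin{equation}\label{eq.face}
p_k\in\{0,1\},\quad f_1(p)=\cdots=f_{k-1}(p)=0
\quad\Longrightarrow\quad(2p_k-1)f_k(p)>0.
\end{equation}
Then $f$ has a zero, and so does every continuous map sufficiently close
to $f$ in the uniform norm.
\end{lem}

\begin{proof}
The open sets on which $(2p_k-1)f_k+M\sum_{j<k}|f_j|>0$ increase with $M$
and cover the compact set $\{p:p_k\in\{0,1\}\}$. So one $M$ makes this
inequality true on that set, for every $k$. It remains true for any
$\tilde f$ close enough to $f$. The map with coordinates
$g_k=\tilde f_k+M(2p_k-1)\sum_{j<k}|\tilde f_j|$ then has a zero, at which
$\tilde f_1,\tilde f_2,\ldots,\tilde f_q$ vanish in turn.
\end{proof}

\begin{theo}\label{th.compact}
For compact $S$ and $\beta\in\R^d$, these three statements are equivalent.

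\noindent{\rm(i)} $\beta$ is representable.

\noindent{\rm(ii)} Whenever $k\le d$, $G\in\cP_k^\sigma(S)$,
$b_j(G)=\beta_j$ for $j<k$, and $b(G)\ne\beta$, we have
$\sigma(\beta_k-b_k(G))>0$.

\noindent{\rm(iii)} For each $\sigma$, exactly one member of
$\cP_{d+1}^\sigma(S)$ represents $\beta$.
\end{theo}

\begin{proof}
Proposition \ref{prop.nec} gives (i)$\Rightarrow$(ii) and the uniqueness
in (iii), and (iii)$\Rightarrow$(i) is trivial. Assume (ii), take $\Gamma$
from Lemma \ref{lem.cube} with $K=S$ and $q=d$, and put
$f(p)=b(\Gamma(p))-\beta$. If $f$ had no zero, (ii) would give
(\ref{eq.face}), contrary to Lemma \ref{lem.pm}. So some $\Gamma(p)$
represents $\beta$.
\end{proof}

From now on we write $\beta^{(k)}=(\beta_1,\ldots,\beta_k)$. The empty
vector $\beta^{(0)}$ is represented by every law on $S$.

\begin{cor}\label{cor.interval}
Let $S$ be compact, let $\beta^{(k-1)}$ be representable, and let
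$G^\pm\in\cP_k^\pm(S)$ represent it. Then $\beta^{(k)}$ is representable
if and only if $b_k(G^+)\le\beta_k\le b_k(G^-)$.
\end{cor}

\begin{proof}
Necessity follows from (\ref{eq.nec}), and the endpoints are attained. Let
$\beta_k$ lie strictly between them, so that $G^+\ne G^-$. We check (ii)
for $\beta^{(k)}$. A law $G\in\cP_j^\sigma(S)$ that represents
$\beta^{(j-1)}$ differs from one of $G^\pm$. For $j<k$ the required
inequality is therefore (\ref{eq.nec}). For $j=k$ it holds because
$G=G^\sigma$.
\end{proof}

\section{The problem for arbitrary closed supports}

If $S$ is unbounded, a small mass can escape to infinity. It then affects
only the first or the last prescribed rank, and some bounds are approached
without being attained.

\begin{defi}\label{def.regular}
A law has \emph{order at most $k$} if it belongs to $\cP_j^\sigma(S)$ for
some $1\le j\le k$ and some $\sigma$. The vector $\beta^{(k)}$ is
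\emph{singular} if it is represented by a law of order at most $k$. It is
\emph{regular} if it is representable but not singular.
\end{defi}

In particular, $\beta^{(0)}$ is regular. By (\ref{eq.nec}), a singular
vector has only one representing law on $S$.

\begin{defi}\label{def.bounds}
Let $\beta^{(k-1)}$ be regular. The lower bound $\lambda_k^+$ and the
upper bound $\lambda_k^-$ are defined as follows.

\smallskip\noindent
(A) If $(k,\sigma)$ is admissible, then $\lambda_k^\sigma=b_k(G)$, where
\[
G\in\cP_k^\sigma(S),\qquad b_j(G)=\beta_j\quad(1\le j<k).
\]
(B) If $\sup S=\infty$, then $\lambda_k^-=\infty$. If $\inf S=-\infty$,
then $\lambda_1^+=-\infty$.

\smallskip\noindent
(C) In the remaining cases $k\ge2$, $\inf S=-\infty$, $\sigma(-1)^k=-1$,
and $(k-1,\sigma)$ is admissible. Then $\lambda_k^\sigma=b_k(G)$, where
\[
G\in\cP_{k-1}^\sigma(S),\qquad b_j(G)=\beta_j\quad(2\le j<k).
\]
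\end{defi}

We can now state the main result. Applied for $k=1,\ldots,d$, it decides
whether $\beta$ is representable.

\begin{theo}\label{th.main}
Let $S\subseteq\R$ be closed, with at least two points, let
$1\le r_1<\cdots<r_d\le n$, and let $\beta\in\R^d$ and $1\le k\le d$.

\smallskip\noindent{\rm(i)} If $\beta^{(k-1)}$ is singular, with law $G$,
then $\beta^{(k)}$ is representable if and only if $\beta_k=b_k(G)$, and
it is then singular.

\smallskip\noindent{\rm(ii)} If $\beta^{(k-1)}$ is regular, the laws in
Definition {\rm\ref{def.bounds}} exist and are unique. The vector
$\beta^{(k)}$ is regular if $\lambda_k^+<\beta_k<\lambda_k^-$, and
singular if $\beta_k=\lambda_k^\sigma$ with $(k,\sigma)$ admissible. In
all other cases it is not representable.

\smallskip\noindent{\rm(iii)} Every representable $\beta^{(k)}$ is
represented by a law on $S$ with at most $k+1$ atoms.

\smallskip\noindent{\rm(iv)} The regular vectors form the interior of the
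set of representable vectors in $\R^k$.
\end{theo}

\begin{proof}
Part (i) follows from the uniqueness of $G$. We prove (ii) and (iii)
together by induction, (iii) being trivial for $k=0$. By (i), we may
assume that $\beta^{(k-1)}$ is regular.

\smallskip
\emph{Step 1: truncation.} Let $F$ be a finitely supported law on $S$. Put
$K=S\cap[-R,R]$, where $R$ is so large that $K$ contains the support of
$F$, every finite endpoint of $S$, and, on each side on which $S$ is
unbounded, a point strictly beyond the support of $F$. Cells of $K$ are
cells of $S$. Therefore
\begin{equation}\label{eq.incl}
\cP_j^\sigma(K)\subseteq\cP_j^\sigma(S)\quad
\text{if $(j,\sigma)$ is admissible for $S$.}
\end{equation}
Moreover, if $F\in\cP_j^\sigma(K)$, then $F$ has order at most $j$
relative to $S$. Indeed, an endpoint of $K$ that is not an endpoint of $S$
carries no mass and can be left out. Now suppose that $F$ is not of order
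at most $q$, and take $\Gamma$ from Lemma \ref{lem.cube}. Then
$\Gamma(p)\ne F$ on every face of the cube. By Proposition \ref{prop.nec}
for $K$, given any indices $j_1<\cdots<j_q$,
\begin{equation}\label{eq.stable}
p\mapsto\bigl(b_{j_l}(\Gamma(p))-b_{j_l}(F)\bigr)_{l=1}^q
\quad\text{satisfies (\ref{eq.face}).}
\end{equation}

\emph{Step 2: the bounds.} By induction, $\beta^{(k-1)}$ is represented by
a finitely supported $F$, and by regularity $F$ is not of order at most
$k-1$. Fix $K$ as in Step 1. Apply Theorem \ref{th.compact} to $K$, with
the indices $1,\ldots,k-1$ in case (A) and $2,\ldots,k-1$ in case (C).
Together with (\ref{eq.incl}), this gives the law $G$ of Definition
\ref{def.bounds}. It is unique by Proposition \ref{prop.nec}. The same
proposition shows that every law $H$ on $S$ that represents
$\beta^{(k-1)}$ satisfies
\begin{equation}\label{eq.bound}
\sigma\bigl(b_k(H)-\lambda_k^\sigma\bigr)>0,
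\quad\text{unless we are in case (A) and $H=G$.}
\end{equation}
Note that $H\ne G$ in case (C), because $G$ has order at most $k-1$.

Let $V$ be the set of values $b_k(H)$ for those $H$ that have compact
support. By Corollary \ref{cor.interval}, applied with $R\to\infty$, $V$
is an increasing union of intervals, hence an interval. By Theorem
\ref{th.compact}, each value in $V$ is attained by an $H$ with at most
$k+1$ atoms. We claim that $\lambda_k^\pm$ lie in the closure of $V$ in
$[-\infty,\infty]$. This is clear in case (A). In case (B) with $k=1$ it
follows by taking point masses.

\smallskip
\emph{Step 3: case {\rm(B)}, $k\ge2$.} Take $\Gamma$ with $q=k-1$ and fix
$T>0$. For large $x\in S$ define $\eta$ by $x\int_{1-\eta}^1w_k=T$. Let
$\Gamma_x(p)$ be the law on $S$ obtained by setting the quantile function
of $\Gamma(p)$ equal to $x$ on $(1-\eta,1)$. As $x\to\infty$ we have
$\eta\to0$, and $\int_{1-\eta}^1w_j$ is of exact order $\eta^{n-r_j+1}$.
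Hence, uniformly in $p$,
\[
b_j(\Gamma_x(p))-b_j(\Gamma(p))
=\int_{1-\eta}^1\bigl(x-Q_{\Gamma(p)}\bigr)w_j\longrightarrow
\begin{cases}0,&j<k,\\T,&j=k.\end{cases}
\]
By (\ref{eq.stable}) and Lemma \ref{lem.pm}, for large $x$ some
$\Gamma_x(p)$ represents $\beta^{(k-1)}$, and it has $b_k\ge T-R-1$. As
$T$ is arbitrary, $\sup V=\infty$.

\smallskip
\emph{Step 4: case {\rm(C)}.} Apply (\ref{eq.nec}) to $F$ and $G$, with
$J=\{2,\ldots,k-1\}$ and $i=1$. Since $\sigma(-1)^k=-1$, we get
$\Delta:=b_1(G)-\beta_1>0$. Take
$\Gamma:[0,1]^{k-2}\to\cP_{k-1}^\sigma(K)$. For $x\in S$ with
$x<-\max\{R,2\Delta\}$ and $t\in[0,1]$, define $\eta$ by
$|x|W_1(\eta)=2\Delta t$. Let $\Gamma_x(p,t)$ be obtained by setting the
quantile function of $\Gamma(p)$ equal to $x$ on $(0,\eta]$. It depends
continuously on $(p,t)$. Since $W_j(\eta)$ is of exact order $\eta^{r_j}$,
we have, uniformly in $(p,t)$ as $x\to-\infty$,
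\[
b_j(\Gamma_x(p,t))-b_j(\Gamma(p))\longrightarrow
\begin{cases}-2\Delta t,&j=1,\\0,&j>1.\end{cases}
\]
Thus the maps
\[
f^x=\bigl(b_2(\Gamma_x)-\beta_2,\ \ldots,\
b_{k-1}(\Gamma_x)-\beta_{k-1},\ \beta_1-b_1(\Gamma_x)\bigr)
\]
converge uniformly on $[0,1]^{k-1}$ to a continuous map $f$. Its first
$k-2$ coordinates satisfy (\ref{eq.face}), by (\ref{eq.stable}). Where
they all vanish, $\Gamma(p)=G$ by uniqueness, and the last coordinate
equals $\Delta(2t-1)$. So (\ref{eq.face}) holds for the last coordinate
too. By Lemma \ref{lem.pm}, $f^x$ has a zero $(p_x,t_x)$ when $|x|$ is
large. Along a subsequence these points converge to a zero $(p,t)$ of $f$,
where $\Gamma(p)=G$. The corresponding numbers
$b_k(\Gamma_x(p_x,t_x))\in V$ tend to $b_k(G)=\lambda_k^\sigma$. This
proves the claim.

\smallskip
\emph{Step 5: conclusion.} By the claim, $V$ contains
$(\lambda_k^+,\lambda_k^-)$, and it contains the endpoints that fall under
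case (A). By (\ref{eq.bound}), no other value of $\beta_k$ is possible,
even for laws with unbounded support. This proves (iii) and identifies the
representable vectors in (ii). If $\beta^{(k)}$ is singular, its law is
not of order at most $k-1$. So it lies in some $\cP_k^\sigma(S)$ and is
the law of case (A). The converse is clear, and (ii) follows.

For (iv), let $\beta^{(k)}$ be regular and represented by a finitely
supported law. Then (\ref{eq.stable}) with $q=k$, and Lemma \ref{lem.pm}
with constant perturbations, show that all nearby vectors are
representable. If $\beta^{(k)}$ is represented by $G\in\cP_j^\sigma(S)$
with $j\le k$, then (\ref{eq.nec}) forbids replacing $\beta_j$ by
$\beta_j-\sigma\eta$, for any $\eta>0$.
\end{proof}

\begin{rem}
(a) If $S$ is countably infinite, the number $k+1$ in (iii) cannot be
lowered. Laws with at most $k$ atoms give a countable union of polynomial
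images of $(k-1)$-simplices, which is a null set in $\R^k$. A law with
infinite support gives a regular vector, and hence an interior point.

\smallskip\noindent
(b) Non-representability also has a finite witness. At the first test that
fails, Theorem \ref{th.main} supplies a law $G$ in one of the classes,
with at most $d$ atoms and $b(G)\ne\beta$, such that a law $F$ with
$b(F)=\beta$ would violate (\ref{eq.nec}). Let $S=\Z$ and let $\beta$ be
rational. Whether a given finite set carries a representing law, or such a
witness, is a question about polynomial equations and inequalities,
decidable by Tarski's theorem. Running through the finite subsets of $\Z$
therefore decides representability in finitely many steps.
\end{rem}

\begin{cor}\label{cor.odd}
Let $S$ be unbounded above and below, and let $d\ge3$ be odd. Then $\beta$
is representable if and only if $\beta'=(\beta_1,\ldots,\beta_{d-1})$ and
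$\beta''=(\beta_2,\ldots,\beta_d)$, each taken with its own ranks, are
both regular or both singular.
\end{cor}

\begin{proof}
Only the pairs $(2m,+)$ are admissible, so the laws of order at most $d-1$
form the class $\cP_{d-1}^+(S)$. If $F$ represents $\beta$, each of
$\beta',\beta''$ is singular exactly when $F$ lies in this class.
Conversely, if both are singular, their laws agree at $d-2$ ranks, and
coincide by Proposition \ref{prop.nec}. Suppose both are regular. The
bound $\lambda_d^+$ for $\beta$, given by (C), is also the last lower
bound for $\beta''$, given by (A). Hence
$\lambda_d^+<\beta_d<\infty=\lambda_d^-$.
\end{proof}

In the setting of Okolewski and Papadatos the tests become determinants,
and no $\varepsilon$ is left. This special case can also be derived from
the truncated Stieltjes problem (Curto and Fialkow, 1991). For $d=n$ put
$c_j=(\beta_{j+1}-\beta_j)/\binom nj$, $D_0=D_1=1$, and
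\[
D_{2m}=\det(c_{i+j+1})_{i,j=0}^{m-1},\qquad
D_{2m+1}=\det(c_{i+j+2})_{i,j=0}^{m-1}.
\]

\begin{cor}\label{cor.hankel}
Let $S=\R$ and $d=n\ge2$. Then $\beta$ is regular if and only if $D_k>0$
for all $k\le n$. It is singular if and only if, for some $1\le m\le n/2$,
we have $D_k>0$ for all $k<2m$ and the matrix
$(c_{i+j+1})_{0\le i<n-m,\ 0\le j<m}$ has rank $m-1$.
\end{cor}

\begin{proof}
The class $\cP_{2m}^+(\R)$ consists of the laws with at most $m$ atoms. By
the formula of Pearson (1902), a law with distribution function $F$ has
$c_j=\int F^j(1-F)^{n-j}dx$. For at most $m$ atoms this has the form
$\sum_{l=1}^{m-1}\gamma_ls_l^j$, so all Hankel matrices of the $c_j$ have
rank at most $m-1$.

The vector $\beta^{(1)}$ is always regular. Let $k\ge2$, let
$\beta^{(k-1)}$ be regular, and let $D_j>0$ for $j<k$. Then $D_k$ is
affine in $\beta_k$, with slope $D_{k-2}/\binom n{k-1}>0$. It vanishes at
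$\beta_k=\lambda_k^+$ by the preceding paragraph; for odd $k$, note that
$D_k$ does not involve $\beta_1$. So $D_k$ has the sign of
$\beta_k-\lambda_k^+$, and the first assertion follows by induction.

By Theorem \ref{th.main}, $\beta$ is singular exactly when, for some $m$,
$\beta^{(2m-1)}$ is regular and $\beta=b(G)$, where $G\in\cP_{2m}^+(\R)$
represents $\beta^{(2m-1)}$. Since $D_{2m-2}>0$, the vector $b(G)$
satisfies the rank condition, and that condition determines
$c_{2m-1},\ldots,c_{n-1}$ successively from $c_1,\ldots,c_{2m-2}$. So it
is equivalent to $\beta=b(G)$.
\end{proof}

\begin{rem}\label{rem.question}
For odd $n$, Okolewski and Papadatos (2022) work with the matrices
$A_1=(\nu_{i+j+1})$ and $B_1=(\nu_{i+j}-\nu_{i+j+1})$, of order $(n-1)/2$.
The numbers $\nu_k$ are computed from $\beta$, and equal $\E T^k$ for any
$T$ in $[0,1]$ such that $\E\,T^{j-1}(1-T)^{n-1-j}$ is proportional to
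$c_j$, $1\le j<n$. Their Example 2 shows that, for $n=5$, a strictly
increasing $\beta$ is representable exactly when $A_1,B_1$ are both
positive definite, or both positive semi-definite and singular. It leaves
odd $n\ge7$ open.

This statement is false for every odd $n\ge7$. Take $c=(2,1,\ldots,1,2)$,
which corresponds to masses of $T$ proportional to $1,2^{n-2},1$ at
$0,\frac12,1$. Both matrices are positive semi-definite of rank $2$, hence
singular. However, $D_2=2$, $D_3=D_4=1$ and $D_5=0$, so $\beta_5$ equals
the unattained bound $\lambda_5^+$. For $n=7$ this gives, after scaling,
the non-representable vector $(0,2,5,10,15,18,20)$. The valid extension is
Corollary \ref{cor.odd}, which reduces to their statement for $S=\R$ and
$d=n=5$.
\end{rem}

\begin{exam}[Five arbitrary ranks, $S=\R$]
Let $\beta_1<\cdots<\beta_5$; these could be the expected extremes,
quartiles and median of the sample. For $i=1,2,3$ let $t_i\in(0,1)$ solve
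\[
\frac{W_{i+1}(t)-W_{i+2}(t)}{W_i(t)-W_{i+1}(t)}
=\frac{\beta_{i+2}-\beta_{i+1}}{\beta_{i+1}-\beta_i}.
\]
Since $W_i(t)-W_{i+1}(t)=\sum_{r_i\le l<r_{i+1}}\binom nlt^l(1-t)^{n-l}$,
the left side increases strictly from $0$ to $\infty$. The two-point law
that matches $\beta_i,\beta_{i+1},\beta_{i+2}$ has mass $t_i$ at its lower
atom. By Theorem \ref{th.main} and Corollary \ref{cor.odd}, $\beta$ is
representable if and only if
\[
t_1<t_2<t_3\qquad\text{or}\qquad t_1=t_2=t_3.
\]
\end{exam}

\begin{exam}[$S=\Z$]
The class $\cP_2^+(\Z)$ consists of the laws $G_y$, $y\in\R$, where $G_y$
has mean $y$ and is concentrated on
$\{\lfloor y\rfloor,\lfloor y\rfloor+1\}$. The function
\[
b_j(G_y)=\lfloor y\rfloor+1-W_j\bigl(\lfloor y\rfloor+1-y\bigr)
\]
is an increasing bijection of $\R$. Let $y_j$ be the point at which it
equals $\beta_j$. For any three ranks, $\beta$ is representable if and
only if $y_1<y_2<y_3$ or $y_1=y_2=y_3$. On $\R$, by contrast, every
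strictly increasing triple is representable.

For $n=d=4$, the uniform law on $\{0,1,3,4\}$ belongs to $\cP_4^+(\Z)$, is
not of order at most $3$, and has $b=(57,181,331,455)/128$. Given the
first three of these values, an integer-valued parent exists exactly when
$128\beta_4\ge455$. A real-valued parent exists exactly when
$128\beta_4\ge12761/31=411.64\ldots$
\end{exam}

We close with log-concave parents. A non-degenerate law $F$ is log-concave
exactly when $Q_F$ is continuously differentiable and $I_F:=1/Q_F'$ is a
positive concave function on $(0,1)$; see Bobkov (1996, Proposition A.1).
Put
\[
\Lambda_s(u)=\min\Bigl\{\frac us,\frac{1-u}{1-s}\Bigr\}\quad(0<s<1),
\qquad\Lambda_0(u)=1-u,\qquad\Lambda_1(u)=u.
\]
Given $\beta_1<\beta_2$ and a law $\nu$ on $[0,1]$, let $G_\nu$ be the
log-concave law with $I_{G_\nu}$ proportional to $\int\Lambda_s\,d\nu(s)$,
its location and scale being fixed by $b_1(G_\nu)=\beta_1$ and
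$b_2(G_\nu)=\beta_2$. The function $\Lambda_s(u)$ is continuous in $s$ and
at least $\min\{u,1-u\}$. By dominated convergence, $\nu\mapsto b(G_\nu)$
is weakly continuous.

\begin{theo}\label{th.lc}
For $d\ge2$ and $\beta_1<\beta_2$, these three statements are equivalent.

\noindent{\rm(i)} $\beta=b(F)$ for a log-concave law $F$ on $\R$.

\noindent{\rm(ii)} Whenever $k\le d-2$, $\nu\in\cP_k^\sigma([0,1])$,
$b_j(G_\nu)=\beta_j$ for $j\le k+1$, and $b(G_\nu)\ne\beta$, we have
$\sigma(b_{k+2}(G_\nu)-\beta_{k+2})>0$.

\noindent{\rm(iii)} For each $\sigma$, exactly one of the laws $G_\nu$,
$\nu\in\cP_{d-1}^\sigma([0,1])$, represents $\beta$.
\end{theo}

\begin{proof}
Let $F$ be non-degenerate and log-concave, and let
$\nu\in\cP_k^\sigma([0,1])$. We claim that $Q_F-Q_{G_\nu}$ has no
alternation of length $k+2$ ending with $\sigma$. Otherwise, by the mean
value theorem, $g=I_{G_\nu}-I_F$ has one of length $k+1$ ending with
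$\sigma$. With $m$ as in Definition \ref{def.classes}, it contains $m+1$
plus signs. It begins with a minus exactly when $0$ is named, and ends
with a minus exactly when $1$ is named.

Around each plus point take the open interval between the neighbouring
minus points. A missing neighbour is replaced by $0$ or $1$, which is then
included in the interval. These $m+1$ intervals are disjoint and contain
no named endpoint, so one of them has $\nu$-measure zero. There
$I_{G_\nu}$ is affine and $g$ is convex. The limits of $g$ at both ends
are nonpositive, because $I_{G_\nu}(0+)$ and $I_{G_\nu}(1-)$ are
proportional to $\nu(\{0\})$ and $\nu(\{1\})$. So $g\le0$ on that
interval, a contradiction.

Lemma \ref{lem.sign}, with $(k+2,-\sigma)$ in place of $(k,\sigma)$, now
gives (i)$\Rightarrow$(ii). For $k=d-1$ it gives the uniqueness in (iii),
as in Proposition \ref{prop.nec}. Assume (ii), take $\Gamma$ from Lemma
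\ref{lem.cube} with $K=[0,1]$ and $q=d-2$, and put
$f_k(p)=\beta_{k+2}-b_{k+2}(G_{\Gamma(p)})$. If $f$ had no zero, it would
satisfy (\ref{eq.face}), contrary to Lemma \ref{lem.pm}. This proves
(iii), which implies (i).
\end{proof}

For $k=1$ the test laws in (ii) are the exponential law and its
reflection. For $k=2$ they are the asymmetric Laplace laws, which maximize
$\beta_4$, and the laws with a log-linear density on an interval, which
minimize it.

\appendix
\section{Proofs of Lemmas \ref{lem.sign} and \ref{lem.cube}}

\begin{proof}[Proof of Lemma \ref{lem.sign}]
An alternation of length $k+1$ contains alternations of length $k$ with
both endings. So a longest alternation $u_1<\cdots<u_\ell$ has
$1\le\ell\le k$. Let it end with $\tau$. Put $t_0=0$, $t_\ell=1$, and
\[
t_l=\sup\{u\in[u_l,u_{l+1}]:h(u)h(u_l)>0\},\qquad1\le l<\ell.
\]
Left continuity gives $t_{l-1}<u_l\le t_l$, and shows that $h\ne0$ on a
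set of positive measure. By the maximality of $\ell$, $h(u)h(u_l)\ge0$ on
$(t_{l-1},t_l)$.

For any set $I$ of $\ell$ indices there is a nontrivial combination
$\varphi=\sum_{j\in I}a_jw_j$ that vanishes at $t_1,\ldots,t_{\ell-1}$. In
the variable $s=u/(1-u)$, the function $\varphi(u)/(1-u)^{n-1}$ is a
polynomial with at most $\ell$ terms and at least $\ell-1$ positive zeros.
By Descartes' rule, these zeros are simple, there are no other positive
zeros, and the $a_j$ are nonzero and alternate in sign. Choose the last
coefficient positive. Then $\varphi>0$ near $1$, so
$\tau\int_0^1h\varphi>0$.

If $\ell<k$, we may take $I\subseteq J$, which gives $\int_0^1h\varphi=0$.
Hence $\ell=k$, and so $\tau=\sigma$. With $I=J\cup\{i\}$ we obtain
$\sigma a_i\int_0^1hw_i>0$, and $a_i$ has the sign
$(-1)^{\#\{j\in J:\,j>i\}}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem.cube}]
First let $K=[0,1]$. We use the Markov--Krein theorem (Karlin and Studden,
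1966, Chapter II) in this form: \emph{every law $H$ on $[0,1]$ has the
same moments of orders $0,\ldots,k-1$ as exactly one member
$\Pi_k^\sigma H$ of $\cP_k^\sigma([0,1])$.} For an interior moment vector,
$\Pi_k^+H$ and $\Pi_k^-H$ are the lower and upper principal
representations. For a boundary vector, both equal $H$.

The class $\cP_k^\sigma([0,1])$ is weakly compact, and the moment map is
continuous and injective on it. Hence $\Pi_k^\sigma$ is continuous. Since
an endpoint is a cell, Definition \ref{def.classes} gives
$\cP_k^+\cup\cP_k^-\subseteq\cP_{k+1}^+\cap\cP_{k+1}^-$. So $\Pi_j^\pm$
fix every member of $\cP_k^+\cup\cP_k^-$ when $j>k$. Let $H_0$ be the unit
mass at $0$, and put
\[
H_k=(1-p_k)\Pi_k^+H_{k-1}+p_k\Pi_k^-H_{k-1}\quad(1\le k\le q),\qquad
\Gamma(p)=\Pi_{q+1}^\sigma H_q.
\]
(In the interior of the cube, the $p_k$ are the canonical moments of
$\Gamma(p)$; see Dette and Studden, 1997.) This map is continuous. If
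$p_k=0$, then $H_k\in\cP_k^+$ and the later steps do not change it, so
$\Gamma(p)\in\cP_k^+$. The face $p_k=1$ is treated in the same way.

For general $K$, an affine change lets us assume $\min K=0$ and
$\max K=1$. For $y\in[0,1]$ let $\rho_y$ be the law with mean $y$ on the
cell
\[
\bigl\{\max(K\cap[0,y]),\ \min(K\cap[y,1])\bigr\},
\]
and put $\rho H=\int\rho_y\,dH(y)$. If $\psi$ is Lipschitz on $K$, then
$y\mapsto\int\psi\,d\rho_y$ is its linear interpolation across the gaps,
which is Lipschitz on $[0,1]$. Thus $\rho$ is weakly continuous. It sends
each atom into a cell and leaves the mass at $0$ and $1$ in place, so it
maps each $\cP_k^\pm([0,1])$ into $\cP_k^\pm(K)$. The map
$\rho\circ\Gamma$ has the required properties.
\end{proof}

\end{document}
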